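# Descent criteria for Ekeland variational principles in scalar and vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Bao and Gutiérrez proved an Ekeland variational principle for cyclically antimonotone bifunctions on complete metric spaces, under boundedness and semicontinuity assumptions. We obtain their conclusion from weaker hypotheses and then give two necessary and sufficient conditions. For a bifunction that is upper semicontinuous in its first argument along descent sequences, the principle holds on all closed sets containing the starting point, for all positive multiples of the metric, if and only if finite descents satisfy the localization inequality and infinite descents are injective and have a cluster point. For an arbitrary bifunction, it holds on all sets containing the starting point, for all complete metrics dominating the given one, if and only if every well-ordered descent path has finite length and satisfies the corresponding localization inequality. The results extend to vector bifunctions whose domination set is closed and upward stable in the perturbation direction, but need not define a preorder.

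**KEYWORDS**

Ekeland variational principle; equilibrium problem; cyclically antimonotone bifunction; descent sequence; nontransitive dynamical system

**AMS CLASSIFICATION**

58E30; 49J40; 49J27

## 1. Introduction

Equilibrium versions of the Ekeland variational principle go back to Oettli and Théra [1], who assumed a triangle inequality for the bifunction. Castellani and Giuli [2] replaced it with cyclical antimonotonicity, and vector versions followed in [3–5]. Bao and Gutiérrez [6, Theorems 3.9, 4.12 and 4.17] then relaxed the boundedness and semicontinuity requirements. Other sufficient conditions, some involving more general perturbations, can be found in [7–9].

The proofs in [6] rest on the Dancs–Hegedüs–Medvegyev theorem [10], which needs a transitive dynamical system whose steps tend to zero. We remove both requirements, and this allows us to prove converses. There are three scalar results.

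- Theorem 3.1 has the conclusion of [6, Theorem 3.9] under strictly weaker hypotheses.
- Theorem 3.4 assumes only a weak upper semicontinuity. It characterizes, by finite chains and ordinary sequences, when the principle holds on every closed set containing the starting point and for every positive multiple of the metric.
- Theorem 3.9 assumes nothing about the bifunction. It characterizes when the principle holds on every set containing the starting point and for every complete metric dominating the given one. The hypotheses of [6, Theorem 3.9] imply its equivalent conditions.

Both characterizations concern families of problems, since a single problem may have a solution for reasons unrelated to the behaviour of the bifunction elsewhere.

The closest results without transitivity concern compact sets. Bergstrom [11] and Walker [12] found maximal elements of acyclic upper semicontinuous relations, and Khanh and Quan [13] proved related Weierstrass theorems for bifunctions. Quartieri [14] characterized the existence of maximal elements on all compact subsets, while Kukushkin [15] showed that this cannot be done by forbidden configurations in his sense. Beyond compactness, Suzuki [16] related Caristi's theorem in semimetric spaces to cluster points of sequences with summable steps. There a potential function is given, whereas Theorem 3.4 covers bifunctions that have none.

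Two ideas in the proofs are borrowed. Transfinite iteration is classical in metric fixed point theory [17], and Kukushkin [18] used transfinite improvement paths for binary relations. Chains with a small total error are modelled on Easton's strong chains [19].

Section 2 fixes the setting and proves a nontransitive counterpart of the Dancs–Hegedüs–Medvegyev theorem. Section 3 contains the scalar results. Section 4 gives vector versions, which include [6, Theorems 4.12 and 4.17].

## 2. Preliminaries

Throughout, $(X,d)$ is a metric space, not necessarily complete, $x_0\in X$, and $\overline{\mathbb R}=\mathbb R\cup\{\pm\infty\}$. A *chain* from $x$ to $y$ is a finite sequence $x=v_0,\dots,v_n=y$ with $n\ge0$. A bifunction $h:X\times X\to\mathbb R\cup\{+\infty\}$ is *cyclically antimonotone* if every chain satisfies
$$\sum_{i<n}h(v_i,v_{i+1})+h(v_n,v_0)\ge0 .$$

Fix $h:X\times X\to\overline{\mathbb R}$ and $r:X\to\overline{\mathbb R}$. Given a set $A\subset X$ containing $x_0$ and a metric $\rho$ on $A$, we say that $\mathrm{EVP}(A,\rho)$ holds if some $\bar x\in A$ satisfies

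(a) $\rho(x_0,\bar x)\le r(\bar x)$;

(b) $h(\bar x,x)+\rho(\bar x,x)>0$ for all $x\in A\setminus\{\bar x\}$.

The standard choice is $r=h(\cdot,x_0)$. Other choices are useful for vector problems. The result to be improved is the following.

**Theorem 2.1** ([6, Theorem 3.9]). *Let $X$ be complete and $h:X\times X\to\mathbb R\cup\{+\infty\}$ be cyclically antimonotone. Suppose that, for some $\hat x\in X$, $h(\cdot,\hat x)$ is bounded from above and $h(\hat x,x_0)<+\infty$. Assume one of the following:*

*(H1) if $z_n\to z$ and $h(z_{n+1},z_n)>0$ for all $n$, then $h(z_n,z)\le0$ for all $n$;*

*(H2) for each $x$, $h(x,x)\le0$ and $h(\cdot,x)$ is upper semicontinuous at $x$.*

*Then $\mathrm{EVP}(X,d)$ holds with $r=h(\cdot,x_0)$.*

A *cost* is a function $c:X\times X\to[0,+\infty]$. The cost of a finite or infinite sequence $(v_i)$ is $\sum_i c(v_i,v_{i+1})$. We write $x\preceq_c y$ if there are chains from $x$ to $y$ of arbitrarily small cost. This relation is a preorder.

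**Definition 2.2.** Let $S:X\rightrightarrows X$ satisfy $x\notin S(x)$ for all $x$. A cost $c$ is *admissible* for $S$ if:

(B1) $c(x,y)=0$ whenever $y\in S(x)$;

(B2) whenever $x_0\preceq_c z_0\preceq_c z_1\preceq_c\cdots$, the $z_n$ are pairwise distinct, $z_n\to z$ and $y\in S(z)$, one has
$$\inf_n\min\{c(z_n,y),c(z_n,z)\}=0.\tag{1}$$

For an admissible cost, (1) also holds when the $z_n$ are not distinct. Indeed, either some $z_n$ equals $z$ and (B1) applies, or there is a subsequence with distinct terms.

**Theorem 2.3.** *Let $S$ be as in Definition 2.2. Suppose that some admissible cost $c_0$ satisfies:*

*(B3) if $x_0\preceq_{c_0}x$ and $y\in S(x)$, then $y\not\preceq_{c_0}x$;*

*(B4) every infinite sequence starting at $x_0$ with finite $c_0$-cost has a convergent subsequence.*

*Then there are $\bar x\in X$ with $S(\bar x)=\emptyset$ and a sequence $z_n\to\bar x$ such that $x_0\preceq_c z_0\preceq_c z_1\preceq_c\cdots$ for every admissible cost $c$.*

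**Proof.** Call a family $(u_\alpha)_{\alpha<\lambda}$, where $1\le\lambda\le\omega_1$, a *trajectory* if:

- $u_0=x_0$;
- $u_{\alpha+1}\in S(u_\alpha)$ whenever $\alpha+1<\lambda$;
- each limit ordinal $\alpha<\lambda$ is the supremum of a strictly increasing sequence of successor ordinals $\alpha_j$ with $u_{\alpha_j}\to u_\alpha$.

By Zorn's lemma there is a trajectory with no proper extension. Fix one.

*Step 1. Let $c$ be admissible, $\eta>0$ and $\alpha<\beta<\lambda$, with $\beta$ a successor. Then there are indices $\alpha=\alpha_0<\dots<\alpha_m=\beta$ such that the chain $(u_{\alpha_i})$ has cost less than $\eta$.*

We use induction on $\beta=\gamma+1$. If $\alpha=\gamma$, apply (B1). If $\alpha<\gamma$ and $\gamma$ is a successor, apply the induction hypothesis and (B1).

Suppose that $\alpha<\gamma$ and $\gamma$ is a limit. Take successors $\gamma_j>\alpha$ increasing to $\gamma$ with $u_{\gamma_j}\to u_\gamma$. By induction, $x_0\preceq_c u_{\gamma_0}\preceq_c u_{\gamma_1}\preceq_c\cdots$. By (1), for some $j$ either $c(u_{\gamma_j},u_\beta)<\eta/2$ or $c(u_{\gamma_j},u_\gamma)<\eta/2$. Use the induction hypothesis to join $\alpha$ to $\gamma_j$ at cost less than $\eta/2$. Then append the index $\beta$ in the first case, and the indices $\gamma,\beta$ in the second.

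*Step 2. $\lambda$ is not a countable limit ordinal.*

Otherwise, choose successors increasing to $\lambda$ and join them consecutively by Step 1, starting from $0$, with summable $c_0$-costs. This gives indices $0=\alpha_0<\alpha_1<\cdots$ with supremum $\lambda$ such that $(u_{\alpha_n})$ has finite cost. By (B4), a subsequence converges to some $z$.

Replace each limit index $\alpha_n$ by a successor $\alpha_n'\in(\alpha_{n-1},\alpha_n)$ with $d(u_{\alpha_n'},u_{\alpha_n})<1/n$. This shows that $u_\lambda:=z$ extends the trajectory, a contradiction.

*Step 3. $\lambda\ne\omega_1$.*

Suppose that $\lambda=\omega_1$. We claim that for every limit $\alpha<\omega_1$ there are an integer $n(\alpha)\ge1$ and an ordinal $b(\alpha)<\omega_1$ such that
$$d(u_\beta,u_\alpha)\ge 1/n(\alpha)\quad\text{for all }\beta>b(\alpha).\tag{2}$$
It suffices to obtain (2) for successors $\beta$, since it then passes to limit indices. If this were impossible, there would be successors $\alpha+2<\beta_0<\beta_1<\cdots$ with $u_{\beta_j}\to u_\alpha$. Step 1 gives
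$$x_0\preceq_{c_0}u_{\alpha+1}\preceq_{c_0}u_{\alpha+2}\preceq_{c_0}u_{\beta_0}\preceq_{c_0}u_{\beta_1}\preceq_{c_0}\cdots .$$
Apply (1) with $z_j=u_{\beta_j}$, $z=u_\alpha$ and $y=u_{\alpha+1}$. Together with (B1), it yields $u_{\alpha+2}\preceq_{c_0}u_{\alpha+1}$, contrary to (B3). The claim follows.

For each limit $\alpha$ choose $p(\alpha)<\alpha$ with $d(u_{p(\alpha)},u_\alpha)<1/(2n(\alpha))$. Fodor's lemma [20, Theorem 8.7] states that a regressive function on a stationary subset of $\omega_1$ is constant on a stationary subset. Applying it to $n$ and then to $p$, we find an unbounded set $L$ of limit ordinals on which both are constant. For $\alpha,\beta\in L$ with $\beta>b(\alpha)$, the triangle inequality gives $d(u_\alpha,u_\beta)<1/n(\alpha)$. This contradicts (2).

Consequently $\lambda=\beta+1$ for some $\beta<\omega_1$. Put $\bar x=u_\beta$. By maximality, $S(\bar x)=\emptyset$. If $\beta$ is a limit, let $(z_n)$ be the sequence converging to $u_\beta$ in the definition of a trajectory. Otherwise let $z_n=\bar x$ for all $n$. Step 1 gives the required relations. □

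## 3. Descent criteria for extended-real-valued bifunctions

The amount by which a step fails to decrease the perturbed bifunction is measured by the cost
$$c_h(x,y):=\max\{h(x,y)+d(x,y),0\}.$$
We abbreviate $\preceq_{c_h}$ to $\preceq_h$.

**Theorem 3.1.** *Let $h:X\times X\to\overline{\mathbb R}$ satisfy:*

*(K1) if $x_0\preceq_h x\preceq_h y$, then $d(x,y)\le h(y,x)$;*

*(K2) every infinite sequence starting at $x_0$ with finite $c_h$-cost has a convergent subsequence;*

*(K3) if $z_n\to z$ and $h(z_{n+1},z_n)>0$ for all $n$, then $\liminf_n h(z_n,z)\le0$.*

*Then $\mathrm{EVP}(X,d)$ holds with $r=h(\cdot,x_0)$, and $\bar x$ can be chosen so that $x_0\preceq_h\bar x$.*

**Proof.** Let $S(x)=\{y\ne x:h(x,y)+d(x,y)\le0\}$. Then $c_h$ satisfies (B1), and (B4) is (K2).

Consider distinct points $z_n\to z$ with $x_0\preceq_h z_0\preceq_h z_1\preceq_h\cdots$. By (K1), $h(z_{n+1},z_n)>0$ for all $n$. Hence (K3) gives
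$$\inf_n c_h(z_n,z)=0,\qquad\text{and so}\qquad x_0\preceq_h z.\tag{3}$$
In particular, (B2) holds. If (B3) failed for a pair $x,y$, then (K1) would give $d(x,y)\le h(x,y)\le-d(x,y)$, which is impossible because $y\neq x$.

Theorem 2.3 now provides $\bar x$ with $S(\bar x)=\emptyset$, which is (b). The accompanying sequence either contains $\bar x$ or has a subsequence to which (3) applies. Thus $x_0\preceq_h\bar x$, and (K1) gives (a). □

**Remark 1.** Theorem 3.1 contains Theorem 2.1. Under the hypotheses of the latter, a chain $v_0,\dots,v_n$ of cost at most $\eta<+\infty$ satisfies
$$\sum_{i<n}d(v_i,v_{i+1})\le\eta-\sum_{i<n}h(v_i,v_{i+1})\le\eta+\min\{h(v_n,v_0),\ h(v_n,\hat x)+h(\hat x,v_0)\}.$$
The first term of the minimum gives (K1). The second shows that sequences from $x_0$ of finite cost have finite length, so completeness gives (K2). Each of (H1) and (H2) implies (K3).

The same argument works on any set $A\ni x_0$ with a complete metric $\rho\ge d$, whether or not $\hat x\in A$.

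**Example 3.2.** Let $X$ be complete, and let $g:X\to\mathbb R$ be lower semicontinuous, bounded from below, and take at least three values. Put
$$\psi(t)=t+t^3,\qquad h(x,y)=\psi(g(y)-g(x)).$$
Since $\psi(a)+\psi(b)-\psi(a+b)<0$ for $a,b>0$, the bifunction $h$ is not cyclically antimonotone.

Along a chain from $x$ to $y$ of cost at most $\eta$, the increases of $g$ total at most $\eta$. The decreases therefore total at most $g(x)-g(y)+\eta$. As $\psi$ is superadditive on $[0,+\infty)$, the chain has length at most $\eta+\psi(g(x)-g(y)+\eta)$. This proves (K1) and (K2), and lower semicontinuity gives (K3).

We turn to conditions that are also necessary.

**Definition 3.3.** For $\varepsilon>0$, an *$\varepsilon$-descent* is a finite or infinite sequence $x_0,x_1,\dots$, starting at the given point $x_0$, whose consecutive terms satisfy
$$x_{n+1}\ne x_n,\qquad h(x_n,x_{n+1})+\varepsilon d(x_n,x_{n+1})\le0 .$$
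A function $\psi:X\to\overline{\mathbb R}$ is *upper semicontinuous along descents* if $\limsup_n\psi(z_n)\le\psi(z)$ whenever $z_n\to z$ and $(z_n)$ is a subsequence of an infinite $\varepsilon$-descent for some $\varepsilon>0$.

**Theorem 3.4.** *Suppose that $r$ and all the functions $h(\cdot,y)$, $y\in X$, are upper semicontinuous along descents. The following statements are equivalent.*

*(i) $\mathrm{EVP}(A,\varepsilon d)$ holds for every $\varepsilon>0$ and every closed set $A\ni x_0$.*

*(ii) $\mathrm{EVP}(A,\varepsilon d)$ holds for every $\varepsilon>0$ and every finite or countable closed discrete set $A\ni x_0$.*

*(iii) For every $\varepsilon>0$:*

- *(C1) each finite $\varepsilon$-descent $x_0,\dots,x_n$, $n\ge0$, satisfies $\varepsilon d(x_0,x_n)\le r(x_n)$;*
- *(C2) each infinite $\varepsilon$-descent is injective and has a convergent subsequence.*

**Proof.** Clearly (i) implies (ii).

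Assume (ii), and let $A$ be the range of a finite $\varepsilon$-descent $x_0,\dots,x_n$. For $i<n$, the point $x_i$ violates (b) because of $x_{i+1}$. Hence $\bar x=x_n$, and $x_n$ differs from all earlier terms. This proves (C1) and the injectivity in (C2). If an infinite $\varepsilon$-descent had no convergent subsequence, its range would be a countable closed discrete set in which every point violates (b). Thus (iii) holds.

Assume (iii), and fix $\varepsilon>0$ and a closed set $A\ni x_0$. We apply Theorem 2.3 in the metric space $A$, with
$$S(x)=\{y\in A\setminus\{x\}:h(x,y)+\varepsilon d(x,y)\le0\}.$$
For $0<\theta<\varepsilon$ define
$$c_\theta(x,y)=\begin{cases}0&\text{if }y\ne x\text{ and }h(x,y)+\theta d(x,y)\le0,\\+\infty&\text{otherwise.}\end{cases}$$
Each $c_\theta$ satisfies (B1). Take $(z_n)$, $z$ and $y$ as in (B2). By concatenating chains, we see that $(z_n)$ is a subsequence of an infinite $\theta$-descent. Therefore
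$$\limsup_n\big(h(z_n,y)+\theta d(z_n,y)\big)\le h(z,y)+\theta d(z,y)\le(\theta-\varepsilon)d(z,y)<0 .$$
Since $y\ne z$, it follows that $c_\theta(z_n,y)=0$ for large $n$. So every $c_\theta$ is admissible.

The cost $c_{\varepsilon/2}$ satisfies (B4) by (C2) and the closedness of $A$. If it violated (B3), going repeatedly around the resulting cycle would produce a noninjective infinite $\varepsilon/2$-descent, contrary to (C2).

Let $\bar x$ and $(z_n)$ be given by Theorem 2.3. Then (b) holds. For every $\theta\in(0,\varepsilon)$, condition (C1) gives $\theta d(x_0,z_n)\le r(z_n)$ for all $n$. Either some $z_n$ equals $\bar x$, or $(z_n)$ has a subsequence with distinct terms, which is then a subsequence of an infinite $\theta$-descent. In both cases $\theta d(x_0,\bar x)\le r(\bar x)$. As $\bar x$ does not depend on $\theta$, letting $\theta\uparrow\varepsilon$ proves (a). □

**Remark 2.** For $r=h(\cdot,x_0)$, the assumption of Theorem 3.4 holds in each of the following cases.

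1. The bifunction $h$ is upper semicontinuous in its first argument.
2. One has $h(x,y)=g(y)-g(x)$, where $g:X\to\mathbb R$ is strictly decreasingly lower-semicontinuous [6, Definition 2.2].
3. As in [1], $h>-\infty$ satisfies the triangle inequality and is lower semicontinuous in its second argument. Indeed, in the notation of Definition 3.3, $h(z_n,z_m)\le0$ for $m>n$. Hence $h(z_n,z)\le0$, and so $h(z_n,y)\le h(z,y)$.

On closed subsets of $\mathbb R^N$, a growth assumption reduces the criterion to a condition on finite chains.

**Corollary 3.5.** *Suppose that the closed balls of $X$ are compact. For each $y\in X$, let $h(\cdot,y)$ be upper semicontinuous and, if $X$ is unbounded, satisfy $\limsup_{d(x,y)\to\infty}h(x,y)/d(x,y)\le0$. Then $\mathrm{EVP}(A,\varepsilon d)$ holds with $r=h(\cdot,x_0)$ for all $x_0\in X$, all closed $A\ni x_0$ and all $\varepsilon>0$ if and only if*
$$h(v_i,v_{i+1})\le-\varepsilon d(v_i,v_{i+1})\ \ \forall i<n\quad\Longrightarrow\quad h(v_n,v_0)\ge\varepsilon d(v_0,v_n)\tag{4}$$
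*for every $\varepsilon>0$ and every chain whose consecutive terms are distinct.*

**Proof.** Condition (4) is (C1) for all starting points, so it suffices to derive (C2) from it. A repetition in an $\varepsilon$-descent gives a cycle $v_0,\dots,v_n,v_0$ with $v_n\ne v_0$ and $h(v_n,v_0)<0$, contrary to (4). Moreover, $\varepsilon d(x_0,x_n)\le h(x_n,x_0)$ and the growth assumption show that each $\varepsilon$-descent is bounded. An infinite one thus has a convergent subsequence. □

The next example lies outside the reach of the transitive approach.

**Example 3.6.** Let $(e_k)_{k\ge0}$ be the unit vectors of $\ell^2$. Put $x_{2k}=e_k$, $x_{2k+1}=e_k/(k+2)$ and $X=\{0\}\cup\{x_n:n\ge0\}$. Define $h(x_n,x_{n+1})=-d(x_n,x_{n+1})$, and $h=d$ on all other pairs.

Each $h(\cdot,y)$ is continuous, since it differs from $d(\cdot,y)$ at no more than one point, which is isolated. For $\varepsilon\le1$ the $\varepsilon$-descents are $(x_n)$ and its initial segments. For $\varepsilon>1$ they have no steps. Hence (C1) and (C2) hold with $r=h(\cdot,x_0)$, and so does Theorem 3.4(i).

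On the other hand, $h$ is bounded and $d(x_n,x_{n+1})\ge1/2$ for all $n$, so $h$ is not cyclically antimonotone. No dynamical system that allows the steps $x_n\to x_{n+1}$ has all its step lengths tending to zero. Furthermore, the transitive closure of these steps has no terminal point in the closed set $\{e_k:k\ge0\}$.

**Example 3.7.** The semicontinuity assumption of Theorem 3.4 can be neither dropped nor replaced with (H2). Let $T$ be an irrational rotation of the unit circle $X$. Put $h(x,Tx)=-d(x,Tx)$, and $h=d$ on all other pairs. Then (H2) holds. Descents follow the orbit of $x_0$, so (C1) and (C2) hold with $r=h(\cdot,x_0)$. However, no point satisfies (b) for $A=X$ and $\rho=d$.

To dispense with semicontinuity, we allow descents to continue through their limits and we allow the metric to increase. If $W\subset\mathbb R$ is well-ordered by $<$ and $t\in W$ is not its maximum, then $t^+$ denotes the next element of $W$.

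**Definition 3.8.** A *descent path* is a map $\gamma:W\to X$, defined on a closed well-ordered set $W\subset[0,+\infty)$ containing $0$, such that $\gamma(0)=x_0$, $d(\gamma(s),\gamma(t))\le|s-t|$ for all $s,t\in W$, and
$$\gamma(t^+)\ne\gamma(t),\qquad h(\gamma(t),\gamma(t^+))\le t-t^+\tag{5}$$
whenever $t^+$ is defined. Its *length* is $\sup W$.

**Theorem 3.9.** *For arbitrary $h:X\times X\to\overline{\mathbb R}$ and $r:X\to\overline{\mathbb R}$, the following statements are equivalent.*

*(i) $\mathrm{EVP}(A,\rho)$ holds for every set $A\ni x_0$ and every complete metric $\rho\ge d$ on $A$.*

*(ii) Every descent path $\gamma$ has finite length $\ell$, and $\ell\le r(\gamma(\ell))$.*

*If $r$ does not take the value $+\infty$, they are also equivalent to:*

*(iii) $\mathrm{EVP}(X,\rho)$ holds for every complete metric $\rho\ge d$ on $X$.*

**Proof.** Assume (ii), and fix $A$ and $\rho$. Order by end extension the descent paths that take values in $A$ and are $1$-Lipschitz for $\rho$. The path on $W=\{0\}$ is one of them.

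Consider the union of a nonempty totally ordered family of such paths. If its domain were unbounded, that domain would be closed, and the union would be a descent path of infinite length. So the domain is bounded. If it has no maximum, completeness of $\rho$ lets us extend the union to the supremum. In either case the family has an upper bound.

Zorn's lemma gives a maximal path $\gamma$, of finite length $\ell$. For $\bar x=\gamma(\ell)$ we have $\rho(x_0,\bar x)\le\ell\le r(\bar x)$. If some $x\in A\setminus\{\bar x\}$ violated (b), setting $\gamma(\ell+\rho(\bar x,x))=x$ would extend the path. Thus (i) holds.

Assume (i), and let $\gamma:W\to X$ be a descent path. We first show that it is injective. Otherwise, let $t\in W$ be least such that $\gamma(t)=\gamma(s)$ for some $s<t$. Put $W'=W\cap[0,t]$ and $A=\gamma(W')$. For $u,v\in W'$ define
$$\rho(\gamma(u),\gamma(v))=\min\{|u-v|,\ |u-s|+|t-v|,\ |v-s|+|t-u|\}.$$
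The right-hand side is the path distance in the interval $[0,t]$ with $s$ and $t$ glued together. These are the only two points of $W'$ identified by $\gamma$, so $\rho$ is a well-defined metric on $A$. It dominates $d$, because $\gamma$ is $1$-Lipschitz and $\gamma(s)=\gamma(t)$. Also, $(A,\rho)$ is compact, being a continuous image of $W'$. Every point of $A$ has the form $\gamma(u)$ with $u<t$, and
$$h(\gamma(u),\gamma(u^+))+\rho(\gamma(u),\gamma(u^+))\le0$$
by (5). So no point satisfies (b), contrary to (i).

Since $\gamma$ is injective, $\rho(\gamma(u),\gamma(v))=|u-v|$ defines a complete metric $\rho\ge d$ on $\gamma(W)$. By (5), only the image of a maximum of $W$ can satisfy (b). Hence $\ell=\max W$ exists, and (a) reads $\ell\le r(\gamma(\ell))$. This proves (ii).

Clearly (i) implies (iii). Conversely, assume (iii) and $r<+\infty$, and take $A$ and $\rho$ as in (i). For $x\notin A$ put $R(x)=1+d(x,x_0)+\max\{r(x),0\}$. Extend $\rho$ symmetrically to $X$ by
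$$\rho(x,y)=\begin{cases}R(x)+\rho(x_0,y)&\text{if }x\notin A,\ y\in A,\\ R(x)+R(y)&\text{if }x,y\notin A,\ x\ne y.\end{cases}$$
This is a metric dominating $d$. It is complete, since each added point is at distance at least $1$ from every other point. All added points violate (a), so the point provided by (iii) lies in $A$. □

**Remark 3.** By Remark 1, the hypotheses of Theorem 2.1 imply (i), and hence (ii). More generally, any sufficient condition for the principle that is preserved on passing to subsets with larger complete metrics must imply (ii). In this sense Theorem 3.9 cannot be improved. Theorem 3.4 gives additional information for a fixed metric, since Example 3.6 has a descent path of infinite length.

## 4. Descent criteria for vector bifunctions

Let $Y$ be a real linear space, $q\in Y\setminus\{0\}$ and $f:X\times X\to Y$. Let $E\subset Y$ be a nonempty set such that
$$E+[0,+\infty)q\subset E,\qquad \big(y+\eta q\in E\ \ \forall\eta>0\big)\Longrightarrow y\in E.\tag{6}$$
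These amount to conditions (E2) and (E3) of [6]. We write $y_1\le_E y_2$ for $y_2-y_1\in E$. Condition (E1) of [6], namely $0\in E$ and $E+E\subset E$, is not assumed, so $\le_E$ need not be a preorder.

Consider the Gerstewitz functional $\varphi(y)=\inf\{t\in\mathbb R:y\le_E tq\}$. By (6), the set in this definition is closed and upward closed in $\mathbb R$. Hence, for $s\in\mathbb R$,
$$y\le_E sq\iff\varphi(y)\le s,\qquad sq\le_E y\iff s\le-\varphi(-y).\tag{7}$$
In this section $h=\varphi\circ f$, and costs, descents and descent paths refer to this bifunction. By (7),
$$c_h(x,y)=\inf\{\eta\ge0:f(x,y)+d(x,y)q\le_E\eta q\}.$$
Similarly, the inequalities defining $\varepsilon$-descents and descent paths become
$$f(x_n,x_{n+1})+\varepsilon d(x_n,x_{n+1})q\le_E0,\qquad f(\gamma(t),\gamma(t^+))+(t^+-t)q\le_E0 .$$

**Theorem 4.1.** *Assume (6), and let $\varphi\circ f$ satisfy (K1)–(K3). Then some $\bar x\in X$ satisfies*
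$$d(x_0,\bar x)\le\varphi(f(\bar x,x_0)),\qquad f(\bar x,x)+d(\bar x,x)q\not\le_E0\quad\forall x\in X\setminus\{\bar x\}.$$
*If, in addition, $E+E\subset E$ and $\sum_{i<n}f(v_i,v_{i+1})+f(v_n,v_0)\in E$ for every chain, then $\bar x$ can be chosen so that also*
$$d(x_0,\bar x)q\le_E f(\bar x,x_0).$$

**Proof.** The first part follows from Theorem 3.1 and (7), with $x_0\preceq_h\bar x$.

For the second, fix $\eta>0$ and a chain $(v_i)$ from $x_0$ to $\bar x$ of cost less than $\eta$. By (7), each vector
$$\big(c_h(v_i,v_{i+1})-d(v_i,v_{i+1})\big)q-f(v_i,v_{i+1})$$
belongs to $E$. Add these vectors to the cyclic sum of $f$ along the chain. The triangle inequality and (6) give $f(\bar x,x_0)+(\eta-d(x_0,\bar x))q\in E$. Since $\eta>0$ is arbitrary, the assertion follows from (6). □

**Remark 4.** Theorem 4.1 contains [6, Theorem 4.12]. For the closed convex cone $D$ and the vector $q\notin-D$ of that result, take $E=D+[0,+\infty)q$. This set is closed by [6, Lemma 4.7] and has the same Gerstewitz functional as $D$. As shown in the proof of [6, Theorem 4.12], $\varphi\circ f$ then satisfies the hypotheses of Theorem 2.1, so Remark 1 applies.

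The order inequality in the second part uses the cyclic condition of [3,4]. It requires neither a vector potential nor a strongly minihedral cone.

For the characterizations, fix a map $k:X\to Y$, the standard choice being $k=f(\cdot,x_0)$. We say that $\mathrm{VEVP}(A,\rho)$ holds if some $\bar x\in A$ satisfies
$$\rho(x_0,\bar x)q\le_E k(\bar x),\qquad f(\bar x,x)+\rho(\bar x,x)q\not\le_E0\quad\forall x\in A\setminus\{\bar x\}.$$

**Theorem 4.2.** *Assume (6).*

*(i) $\mathrm{VEVP}(A,\rho)$ holds for every $A\ni x_0$ and every complete metric $\rho\ge d$ on $A$ if and only if every descent path $\gamma$ has finite length $\ell$ and satisfies $\ell q\le_E k(\gamma(\ell))$.*

*(ii) Suppose that $-\varphi(-k(\cdot))$ and all the functions $\varphi(f(\cdot,y))$ are upper semicontinuous along descents. Then $\mathrm{VEVP}(A,\varepsilon d)$ holds for every closed $A\ni x_0$ and every $\varepsilon>0$ if and only if, for every $\varepsilon>0$, condition (C2) holds and each finite $\varepsilon$-descent satisfies $\varepsilon d(x_0,x_n)q\le_E k(x_n)$.*

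**Proof.** By (7), $\mathrm{VEVP}(A,\rho)$ is $\mathrm{EVP}(A,\rho)$ for $h=\varphi\circ f$ and $r=-\varphi(-k(\cdot))$. Apply Theorems 3.9 and 3.4. □

**Remark 5.** 1. The assumption in (ii) holds if $Y$ is a topological linear space, $E$ is closed, $E+(0,+\infty)q\subset\operatorname{int}E$, and $k$ and all the maps $f(\cdot,y)$ are continuous. Indeed, $\varphi$ is then continuous, because $\{\varphi\le s\}=sq-E$ is closed and $\{\varphi<s\}=\bigcup_{t<s}(tq-\operatorname{int}E)$ is open.

2. Part (i) contains [6, Theorem 4.17]. There $X$ is complete, (E1) holds, and some $g:X\to Y$ satisfies $g(y)-g(x)\le_E f(x,y)$ for all $x,y$. The assumptions of that theorem also give the following two properties.

- If $z_n\to z$ and $g(z_n)-g(z_{n+1})\in(0,+\infty)q+E$ for all $n$, then $g(z)\le_E g(z_n)$ for all $n$.
- There is $M\in\mathbb R$ such that $g(x)-g(x_0)\not\le_E Mq$ whenever $g(x)+d(x_0,x)q\le_E g(x_0)$.

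We claim that every descent path satisfies
$$g(\gamma(t))+(t-s)q\le_E g(\gamma(s))\qquad(s,t\in W,\ s\le t),\tag{8}$$
and argue by induction on $t$. The case $s=t$ follows from $0\in E$, and successor steps follow from (5) and the transitivity of $\le_E$. At a limit point $t>s$, take $t_n\in W$ with $s<t_n\uparrow t$ strictly. The induction hypothesis and the first property give $g(\gamma(t))\le_E g(\gamma(t_n))$. Hence $g(\gamma(t))+(t_n-s)q\le_E g(\gamma(s))$ for all $n$, and (6) yields (8).

Since $d(x_0,\gamma(t))\le t$, inequality (8) with $s=0$ and the second property imply $t<-M$. Thus the criterion in (i) holds with $k=g(x_0)-g$. Taking $A=X$ and $\rho=d$, and using $g(x_0)-g(\bar x)\le_E f(\bar x,x_0)$, we obtain all three conclusions of [6, Theorem 4.17].
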